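\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Fast-Rate Conditional PAC-Bayes and CMI Bounds:\\ Unbounded losses, sharp constants and the limits of empirical bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the fast-rate conditional PAC-Bayesian and conditional mutual information (CMI) bounds of Gr\"unwald, Steinke and Zakynthinou (2021), and answer the two questions they left open. First, we extend their bound from bounded to arbitrary nonnegative losses, with high probability and in expectation. The price is one additive term that depends only on the tail of the \emph{optimal} predictor's loss. Lower bounds in expectation show that this term has the right order for every tail, and that our other terms have the best possible leading constants. For sub-Gaussian losses, the rate $(\KL/n)^{1/(2-\beta)}$ survives for every Bernstein exponent $\beta<1$, while for $\beta=1$ an extra factor $\sqrt{\log(n/\KL)}$ is necessary and sufficient. Second, for bounded losses we give an empirical bound that adapts to the unknown Bernstein condition by means of a reference learner, which is available for every VC class. We prove that for arbitrary classes and algorithms no empirical bound can adapt, even when a bound on the $\KL$ term is known in advance.
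\end{abstract}

\section{Extended Introduction}
We begin with the bound of Gr\"unwald, Steinke and Zakynthinou \cite{GSZ} and its two open problems, then describe our results and related work. Section~\ref{sec:prelim} collects tools. Section~\ref{sec:main} contains the main lemma, the main theorem with its proof, and applications. The remaining proofs are in Appendix~\ref{app:proofs}.

\paragraph{Setting}
A learning problem $(\cD,\ell,\cF)$ consists of a distribution $\cD$ on $\cZ$, a class $\cF$ and a loss $\ell:\cF\times\cZ\to[0,\infty)$. The training sample is $Z\sim\cD^n$, and $Z'\sim\cD^n$ is an independent \emph{ghost sample}. An algorithm $A$ outputs a distribution $A|Z$ on $\cF$. For a distribution $\rho$ on $\cF$, the true and empirical losses averaged over $f\sim\rho$ are $L(\rho;\cD)$ and $L(\rho;Z)$. We want to bound
\[
\gap(\rho)=L(\rho;\cD)-L(\rho;Z).
\]
Fix $f^*\in\cF$ whose loss $\ell^*=\ell(f^*;\cdot)$ has finite mean $L^*$. The excess loss is $r(f;z)=\ell(f;z)-\ell^*(z)$. Its true and empirical averages are $R(\rho;\cD)$ and $R(\rho;Z)$, and its second moment is
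\[
V(\rho)=\E_{f\sim\rho}\,\E_{z\sim\cD}\,[r(f;z)^2].
\]
We identify $f$ with the point mass at $f$.

\paragraph{The Conditional Fast-Rate Bound}
PAC-Bayesian bounds with data-independent priors can be vacuous even at VC dimension one \cite{LM}. Priors of the following kind avoid this.

\begin{definition}[Almost exchangeable prior \cite{Aud,Cat}]
A kernel $\pi$ from $\cZ^n\times\cZ^n$ to $\cF$ is \emph{almost exchangeable} if, for every $i$, the distribution $\pi|\langle z,z'\rangle$ is unchanged by swapping $z_i$ and $z_i'$. The \emph{complexity} of $\rho$ at the training sample $Z$ is
$K(\rho)=\E_{Z'}\big[\KL\big(\rho\,\|\,\pi|\langle Z,Z'\rangle\big)\big]$.
\end{definition}

\begin{definition}[Bernstein condition]
For $B>0$ and $\beta\in[0,1]$, the \emph{$(B,\beta)$-Bernstein condition} holds if $f^*$ minimizes the true loss and $V(f)\le B\,R(f;\cD)^\beta<\infty$ for all $f\in\cF$.
\end{definition}

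For losses in $[0,1]$ satisfying this condition with $B\ge1$, Theorem~1 of \cite{GSZ} gives, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\gap(A|Z)\le(1\wedge2\beta)\,R(A|Z;Z)
+8\Big(7.22\,B\,\frac{K(A|Z)+O(\log\log n)}{n}\Big)^{\frac1{2-\beta}}
+O\Big(\frac{B\log(e/\delta)}{\sqrt n}\Big),
\end{equation}
provided the base of the power is at most one. A variant holds in expectation, with the CMI of \cite{SZ} as the complexity.

\paragraph{Two Issues with the Bound}
First, the key lemma behind \eqref{eq:old} is false for unbounded losses, and the authors ask whether a similar bound holds for sub-Gaussian ones. Second, \eqref{eq:old} involves $B$, $\beta$ and $f^*$, so it cannot be evaluated from the data. The authors suggest that it can be made empirical for arbitrary algorithms.

\paragraph{Solving the First Issue}
Let $T(u)$ be the contribution to $L^*$ of the fraction $u$ of the population on which $\ell^*$ is largest. Let $\eps\approx(K(\rho)+\log(1/\delta))/n$. Theorem~\ref{th:main} states that for every nonnegative loss, with probability $1-\delta$ and for all $\rho$ at once,
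\begin{equation}\label{eq:informal}
\gap(\rho)\le2\sqrt{V(\rho)\,\eps}+11\,T(\eps)+\Delta_\delta .
\end{equation}
Here $\Delta_\delta$ is the Chernoff bound for the single predictor $f^*$, and it does not depend on the complexity. Under the Bernstein condition the first term is at most
\begin{equation}\label{eq:Gamma}
\Gamma_\eps(y):=(4B\eps)^{\frac1{2-\beta}}+\sqrt{4B\eps\,y_+^{\beta}},
\end{equation}
where $y$ is the empirical excess risk plus remainder terms. For $\beta=0$ we define $\Gamma_\eps$ without its second summand.

Besides allowing unbounded losses, this removes the $\log\log n$ from \eqref{eq:old}. It also replaces the linear term in $R(\rho;Z)$ by one that vanishes as $\eps\to0$. Theorem~\ref{th:lower} shows that, in expectation, the constant $2$ in \eqref{eq:informal} and both constants $4$ in \eqref{eq:Gamma} are optimal. It also shows that a term of order $T(\eps)$ is needed for every law of $\ell^*$. For algorithms with $R(A|Z;Z)\le0$, such as empirical risk minimization (ERM), the worst-case expected gaps as $\eps=\CMI/n\to0$ are therefore as follows.

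\begin{center}
\begin{tabular}{lll}
\toprule
Loss of $f^*$ & $\beta<1$ & $\beta=1$\\
\midrule
bounded & $\eps^{1/(2-\beta)}$ & $\eps$\\
sub-Gaussian & $\eps^{1/(2-\beta)}$ & $\eps\sqrt{\log(1/\eps)}$\\
$\Pr(\ell^*>t)=O(t^{-p})$, $p>1$ & $\eps^{1/(2-\beta)}+\eps^{1-1/p}$ & $\eps^{1-1/p}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Solving the Second Issue}
The answer has two parts. For bounded losses, Theorem~\ref{th:emp} gives a bound that is computed from the sample and an observable upper bound on $K(\rho)$. It is valid for all distributions. It attains the fast rate for the unknown $(B,\beta)$, up to the excess risk of a reference learner trained on half of the data. For a VC class, ERM is a suitable reference, whichever algorithm is being evaluated.

Theorem~\ref{th:imposs} shows that some such extra term is unavoidable. It exhibits an algorithm with a known uniform $\KL$ bound for which every valid empirical bound is polynomially larger than \eqref{eq:old}, with probability far exceeding $\delta$. Thus the strongest reading of the suggestion in \cite{GSZ} is false.

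\subsection{Related Work; Other Extensions of the Conditional Bound}
Almost exchangeable priors go back to Audibert \cite{Aud} and Catoni \cite{Cat}. For bounded losses, the conditional bounds of \cite{SZ,HD21,HD22} are fast when the training loss is small. Futami and Fujisawa \cite{FF} prove a sequential Bernstein-type CMI bound, and Li and Xu \cite{LX} develop multiscale bounds with ghost-sample priors. Both assume bounded losses. Hanneke and Wang \cite{HW} treat the complementary problem of making the complexity itself small for VC classes.

The closest later work is that of Wang and Mao \cite{WM}. They bound the expected gap using a loss-level information measure and the second moment of the difference between training and ghost losses. For bounded losses and in expectation, their bound has the same first-order form as ours, and their information measure can be smaller. We do not claim that special case as new. Their extension to unbounded losses requires moments of the learned hypothesis's loss differences, which involve its own training points. Tail or Bernstein conditions on fixed hypotheses do not control these. Our bound involves only moments under $\cD$, and it also holds with high probability, uniformly in $\rho$.

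With data-independent priors or unconditional mutual information, there are Bernstein-type bounds \cite{Sel,TS} and results for unbounded losses \cite{GM,KS,Wu}. These complexity measures are typically infinite for deterministic learners on continuous data.

\paragraph{Empirical Bounds}
The half-sample reference in Theorem~\ref{th:emp} is the de-biasing idea of Mhammedi, Gr\"unwald and Guedj \cite{MGG}, whose use here was proposed in \cite{GSZ}. Estimating the variance by a second PAC-Bayesian bound follows \cite{TS}. Theorem~\ref{th:imposs} is in the spirit of results on non-adaptivity of confidence intervals \cite{Low} and on the impossibility of uniformly tight generalization bounds \cite{GNSW}. The additional difficulty is that our algorithm must have small $\KL$ on every supersample. We achieve this by combining the ideas of threshold secret sharing \cite{Sha} and list recovery of codes \cite{GI}.

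\paragraph{The Core of the Contribution}
The main new ingredient is Lemma~\ref{lem:main}, a symmetrization inequality that is linear in the training value and needs only a lower bound on the excess loss. A second ingredient is to flatten the tail of $\ell^*$ by a conditional expectation. The truncation levels then form a martingale, so the level can follow the complexity without any increase in $\Delta_\delta$.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Additional Notation}
For $g:\cZ\to\mathbb R$, write $Pg=\E_{z\sim\cD}\,g(z)$ and $P_ng=\frac1n\sum_ig(Z_i)$. Let $x_+=\max(x,0)$ and $[n]=\{1,\dots,n\}$. Losses and kernels are jointly measurable, and logarithms are natural. For $t\ge0$ put
\[
\eps_n(t)=\frac{t+2\log(1+t)+5}{n}\le\frac{2t+6}n .
\]

\subsection{KL Divergence, Mutual Information and ESI}
We use the Donsker--Varadhan inequality $\E_\rho W\le\KL(\rho\|\pi)+\log\E_\pi e^W$ for bounded $W$. The exponential stochastic inequality (ESI) $X\trianglelefteq_\eta Y$ means $\E e^{\eta(X-Y)}\le1$ \cite{GM}.

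Let $\tilde Z\sim\cD^{n\times2}$, and let an independent uniform $S\in\{0,1\}^n$ select one entry from each row, forming $\tilde Z_S$. With $F\sim A|\tilde Z_S$, define $\CMI_\cD(A)=I(F;S\mid\tilde Z)$ \cite{SZ}. The prior $\E_S[A|\tilde Z_S]$ is almost exchangeable, and for it $\E K(A|Z)=\CMI_\cD(A)$ \cite[proof of Corollary~3]{GSZ}.

\subsection{The Tail of the Optimal Loss}
For $v>0$ let $q(v)=\inf\{t\ge0:\Pr(\ell^*>t)\le v\}$, and define $T(u)=\int_0^uq(v)\,dv$. The function $T$ is concave and nondecreasing, with $T(u)=L^*$ for $u\ge1$. The variational formula for conditional value at risk \cite{RU} reads
\begin{equation}\label{eq:cvar}
T(u)=\inf_{\tau\ge0}\big\{u\tau+P(\ell^*-\tau)_+\big\}.
\end{equation}
H\"older's inequality gives $T(u)\le\|\ell^*\|_p\,u^{1-1/p}$ for $1\le p\le\infty$. Next, define
\[
\Delta_\delta=\inf_{\lambda>0}\frac1\lambda\Big(\log Pe^{\lambda(L^*-\ell^*)}+\frac{\log(2/\delta)}n\Big).
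\]
This is finite because $\ell^*\ge0$. Bernstein's moment generating function bound gives
\[
\Delta_\delta\le\sqrt{\frac{2\operatorname{Var}(\ell^*)\log(2/\delta)}n}+\frac{L^*\log(2/\delta)}{3n}.
\]
We call $\ell^*$ \emph{$s$-sub-Gaussian} if $Pe^{\lambda(\ell^*-L^*)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. In that case Jensen's inequality gives $u\,e^{\lambda(T(u)/u-L^*)}\le e^{\lambda^2s^2/2}$ for $0<u\le1$. Optimizing over $\lambda$, here and in $\Delta_\delta$, yields
\begin{equation}\label{eq:subg}
T(u)\le u\big(L^*+s\sqrt{2\log(1/u)}\big),\qquad
\Delta_\delta\le s\sqrt{2\log(2/\delta)/n}.
\end{equation}

\subsection{Bernstein Condition}
By Jensen's inequality, the Bernstein condition implies $V(\rho)\le BR(\rho;\cD)^\beta$ for every $\rho$. We use it through the following fact.

\begin{proposition}\label{prop:bern}
Let $\eps,V,R\ge0$ and $y\in\mathbb R$. If $V\le BR^\beta$ and $R\le y+2\sqrt{V\eps}$, then $2\sqrt{V\eps}\le\Gamma_\eps(y)$. Moreover, for all $y\in\mathbb R$ and $y'\ge0$,
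\begin{equation}\label{eq:young}
\Gamma_\eps(y+y')\le\Gamma_\eps(y)+\Gamma_\eps(0)+\beta y'/2 .
\end{equation}
\end{proposition}

\section{Main Development}\label{sec:main}

\begin{lemma}[Main technical lemma]\label{lem:main}\leavevmode
\begin{enumerate}
\item[(a)] Let $w_0,w_1\in[0,1]$, let $S$ be a fair bit and let $\bar S=1-S$. Then
\[
w_{\bar S}\,(w_S-w_{\bar S})\trianglelefteq_1 0 .
\]
\item[(b)] Let $m\ge0$ and let $r:\cZ\to[-m,\infty)$ satisfy $Pr^2<\infty$. Let $\lambda>0$ with $2\lambda m\le1$. Then
$w=\big(1-2\lambda m+\lambda\min(Pr,m)-\lambda r\big)_+$
takes values in $[0,1]$, and for every $z\in\cZ$,
\[
(Pw)\,w(z)-Pw^2\ \ge\ \lambda(1-2\lambda m)\big(Pr-r(z)\big)-\lambda^2Pr^2 .
\]
\end{enumerate}
\end{lemma}

In our application, $w_S$ is evaluated on a training example and $w_{\bar S}$ on its ghost. Averaging the expression in (a) over the ghost gives the left side of (b). No square of a training loss appears, and large positive losses are harmless because they are sent to $w=0$.

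\begin{theorem}\label{th:main}
Let $\ell$ be nonnegative with $L^*<\infty$, let $\pi$ be almost exchangeable, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $Z\sim\cD^n$, the following holds for all $\rho$ with finite $V(\rho)$ and $K(\rho)$. With $\eps=\eps_n\big(K(\rho)+\log(2/\delta)\big)$,
\begin{equation}\label{eq:main}
\gap(\rho)\le2\sqrt{V(\rho)\,\eps}+11\,T(\eps)+\Delta_\delta .
\end{equation}
If the $(B,\beta)$-Bernstein condition holds, then on the same event
\begin{equation}\label{eq:mainB}
\gap(\rho)\le\Gamma_\eps\big(L(\rho;Z)-L^*+11\,T(\eps)+\Delta_\delta\big)+11\,T(\eps)+\Delta_\delta .
\end{equation}
\end{theorem}

\begin{corollary}[Sub-Gaussian losses]\label{cor:subg}
Suppose in addition that the $(B,\beta)$-Bernstein condition holds and that $\ell^*$ is $s$-sub-Gaussian. With probability at least $1-2\delta$, for all $\rho$ with $\eps\le1$,
\[
\gap(\rho)\le2(4B\eps)^{\frac1{2-\beta}}+\sqrt{4B\eps\,R(\rho;Z)_+^\beta}
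+17\eps\Big(L^*+s\sqrt{2\log\tfrac1\eps}\Big)+2s\sqrt{\frac{2\log(2/\delta)}n}.
\]
\end{corollary}
\begin{proof}
Put $D=s\sqrt{2\log(2/\delta)/n}$. With probability at least $1-\delta/2$ we have $P_n\ell^*-L^*\le D$. The argument of $\Gamma_\eps$ in \eqref{eq:mainB} is then at most $R(\rho;Z)+11T(\eps)+2D$. Apply \eqref{eq:young} and \eqref{eq:subg}.
\end{proof}

A direct argument in expectation, given in the appendix, removes $\Delta_\delta$ and the lower-order terms in $\eps_n$.

\begin{corollary}[In-expectation and CMI variant]\label{cor:exp}
In the setting of Theorem~\ref{th:main}, let $A$ be an algorithm with $\bar V=\E V(A|Z)<\infty$ and $\E K(A|Z)\le n\eps$. Then
\begin{equation}\label{eq:exp}
\E\,\gap(A|Z)\le2\sqrt{\bar V\eps}+T(8\eps).
\end{equation}
Under the $(B,\beta)$-Bernstein condition, $2\sqrt{\bar V\eps}\le\Gamma_\eps\big(\E R(A|Z;Z)+T(8\eps)\big)$. In particular, these bounds hold with $\eps=\CMI_\cD(A)/n$.
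\end{corollary}

Both terms of \eqref{eq:exp} are necessary.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $n\ge1$ and $0<\eps<1/4$.
\begin{enumerate}
\item[(a)] For all $\sigma>0$ and $\mu\ge0$ there is a problem with $\ell^*\equiv\sigma$ and losses in $[0,2\sigma+\mu]$, in which every $f\ne f^*$ has $R(f;\cD)=\mu$ and $V(f)=\sigma^2+\mu^2$. On it, some algorithm that never outputs $f^*$ has
\[
\CMI_\cD(A)\le n\eps,\qquad \E\,\gap(A|Z)=2\sigma\sqrt{\eps(1-4\eps)} .
\]
\item[(b)] For every law on $[0,\infty)$ with finite mean there is a problem in which every $\ell(f;\cdot)$ has that law and every Bernstein condition holds. On it, some algorithm has $R(A|Z;Z)\le0$ and
\[
\CMI_\cD(A)\le n\eps,\qquad \E\,\gap(A|Z)\ge T(8\eps)/12 .
\]
\end{enumerate}
\end{theorem}

With $\mu=0$ and $\eps\to0$, part (a) shows that the constant $2$ in \eqref{eq:exp} is optimal. For the constants in $\Gamma_\eps$, impose $\sigma^2+\mu^2=B\mu^\beta$ and put $t=2\sqrt{\eps(1-4\eps)}$.
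\begin{itemize}
\item If $\mu=\sigma t$, then $\E R(A|Z;Z)=0$ and the expected gap is $(Bt^2/(1+t^2))^{1/(2-\beta)}\sim(4B\eps)^{1/(2-\beta)}$.
\item If $\mu>0$ is fixed and $\eps\to0$, then $\E R(A|Z;Z)\to\mu$ and the expected gap is asymptotic to $\sqrt{4B\eps\mu^\beta}\,\sqrt{1-\mu^{2-\beta}/B}$. The last factor tends to $1$ as $\mu\to0$.
\end{itemize}
As $u\to0$, the ratio $T(u)/u$ tends to the essential supremum of $\ell^*$. By part (b), a general $O(\CMI/n)$ bound at $\beta=1$ is therefore possible only if $\ell^*$ is bounded.

Some lower envelope on the losses is also essential. Let $\cD$ be uniform on $(0,1)$, let $\ell(f_x;z)=-M\ind[z=x]$, and output $f_{Z_1}$. Every loss is almost surely zero, hence sub-Gaussian, and the CMI is $\log2$. Yet the gap is $M/n$, with $M$ arbitrary. Losses with a common integrable lower envelope are covered by Corollary~\ref{cor:exp}, since subtracting the envelope does not change the expected gap.

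We now prove Theorem~\ref{th:main}, starting with two propositions.

\begin{proposition}\label{prop:pb}
Let $w_f:\cZ\to[0,1]$, $f\in\cF$, be a jointly measurable family. There is a random variable $Y=Y(Z)>0$ with $\E Y\le1$ such that, for all $\rho$,
\[
n\,\E_{f\sim\rho}\big[Pw_f\cdot P_nw_f-Pw_f^2\big]\le K(\rho)+\log Y .
\]
\end{proposition}
\begin{proof}
Put $W_f=\sum_iw_f(Z_i')\big(w_f(Z_i)-w_f(Z_i')\big)$ and $Y=\E_{Z'}\E_{f\sim\pi|\langle Z,Z'\rangle}e^{W_f}$. Swap each pair $(Z_i,Z'_i)$ independently with probability $1/2$. This changes neither the prior nor the law of $(Z,Z')$. For fixed $f$ and fixed pairs, the average of $e^{W_f}$ over the swaps is a product of $n$ factors, each at most $1$ by Lemma~\ref{lem:main}(a). Hence $\E Y\le1$.

Now fix $Z$ and $\rho$. Apply the Donsker--Varadhan inequality to $W_f$, average over $Z'$, and use the concavity of the logarithm.
\end{proof}

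The proof also allows $\pi$ to depend on an auxiliary variable independent of $(Z,Z')$, provided $K(\rho)$ and $Y$ are averaged over that variable too. The next proposition inherits this extension. As in McAllester's argument \cite{McA}, it applies the change of measure to the size of each hypothesis's own deviation, so no common learning rate has to be tuned.

\begin{proposition}\label{prop:levels}
For each $k\in[n]$ let $m_k\ge0$, and let $r_{f,k}:\cZ\to[-m_k,\infty)$, $f\in\cF$, be a jointly measurable family. With probability at least $1-\delta$ there is a measurable $\kappa:\cF\to[n]$ with the following two properties. For every $f$, at $k=\kappa(f)$,
\begin{equation}\label{eq:level}
(P-P_n)r_{f,k}\le2\sqrt{\frac kn\,Pr_{f,k}^2}+8m_k\frac kn .
\end{equation}
For every $\rho$, we have $\E_{f\sim\rho}\,\kappa(f)/n\le\eps:=\eps_n\big(K(\rho)+\log(1/\delta)\big)$.

In particular, if $r_{f,k}=r_f\ge-m$ does not depend on $k$, then for all $\rho$,
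\begin{equation}\label{eq:onesided}
\E_{f\sim\rho}(P-P_n)r_f\le2\sqrt{\eps\,\E_{f\sim\rho}Pr_f^2}+8m\eps .
\end{equation}
\end{proposition}
\begin{proof}
Regard \eqref{eq:level} as true when its right side is infinite. It always holds at $k=n$, because its left side is at most $(Pr_{f,k}^2)^{1/2}+m_k$. Let $\kappa(f)$ be the least $k$ at which it holds.

Fix $(f,k)$ and write $u=k/n$, $v=Pr_{f,k}^2$, $m=m_k$ and $b=2\sqrt{uv}+8mu$. If $0<b<\infty$, let $w_{f,k}$ be the function from Lemma~\ref{lem:main}(b) for $r_{f,k}$ with
\[
\lambda=\frac b{2(v+2mb)},
\]
which satisfies $2\lambda m\le1/2$. Otherwise \eqref{eq:level} cannot fail, and we set $w_{f,k}=0$. Also set $w_{f,k}=0$ for $k=0$ and $k>n$. None of these functions depends on the sample. If \eqref{eq:level} fails at $(f,k)$, then Lemma~\ref{lem:main}(b) gives
\begin{equation}\label{eq:witness}
Pw_{f,k}\cdot P_nw_{f,k}-Pw_{f,k}^2\ge\lambda b-\lambda^2(v+2mb)=\frac{b^2}{4(v+2mb)}\ge\frac kn ,
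\end{equation}
where the last step uses $b(b-8mu)\ge4uv$.

Apply Proposition~\ref{prop:pb} on $\cF\times\{0,1,\dots\}$ with the prior $\pi\otimes\nu$, where $\nu(k)=1/((k+1)(k+2))$. By Markov's inequality, $Y\le1/\delta$ with probability at least $1-\delta$. Given $\rho$, take as posterior the law of $(f,\kappa(f)-1)$ for $f\sim\rho$. Its complexity is $K(\rho)+\E_\rho\log(\kappa(\kappa+1))$. By minimality of $\kappa$, the leftmost expression in \eqref{eq:witness} is at least $k/n$ at $k=\kappa(f)-1$; this is trivial when $k=0$. Hence, with $t=K(\rho)+\log(1/\delta)$ and $x=\E_\rho\kappa$, Jensen's inequality gives
\[
x-1-\log\big(x(x+1)\big)\le t .
\]
The left side is increasing for $x\ge2$. At $x^*=t+2\log(1+t)+5$ it exceeds $t$, because $x^*(x^*+1)\le(3t+6)^2<e^4(1+t)^2$. Thus $x\le x^*=n\eps$. Finally, \eqref{eq:onesided} follows by averaging \eqref{eq:level} and applying Cauchy--Schwarz.
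\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Attach to each example a rank $U$, uniform on $(0,1)$, such that $\ell^*=q(U)$ almost surely. Ties are broken with independent randomness. We work on the set of pairs $(z,U)$ where this equality holds. The prior ignores the ranks and the conclusion does not involve them, so there is no loss of generality.

For $k\in[n]$ put $u=k/n$, $\tau_k=q(u)$ and $m_k=T(u)/u$. Then $m_k\ge\tau_k\ge0$. Define
\[
\bar\ell_k=\ell^*\,\ind[U>u]+m_k\ind[U\le u],\qquad
r_{f,k}=\max\{r(f;\cdot),-\tau_k\}-(m_k-\tau_k)\ind[U\le u].
\]
We have $r_{f,k}\ge-m_k$, and we claim that
\begin{equation}\label{eq:three}
\ell(f;\cdot)\ge\bar\ell_k+r_{f,k},\qquad
Pr_{f,k}\ge R(f;\cD)-T(u),\qquad
\sqrt{Pr_{f,k}^2}\le\sqrt{V(f)}+m_k\sqrt u .
\end{equation}
If $U>u$, then $r(f;\cdot)\ge-\ell^*\ge-\tau_k$, so the first inequality is an equality. If $U\le u$, its right side is $\max\{\ell(f;\cdot)-\ell^*+\tau_k,\,0\}$. This is at most $\ell(f;\cdot)$, since $\ell^*\ge\tau_k$ and $\ell\ge0$. The second inequality uses $u(m_k-\tau_k)\le T(u)$. The third follows from Minkowski's inequality and $|\max\{r,-\tau_k\}|\le|r|$.

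Apply Proposition~\ref{prop:levels} with $\delta/2$. On its event, take any $f$ with $V(f)<\infty$, and let $k=\kappa(f)$ and $u=k/n$. Using \eqref{eq:three} and $m_ku=T(u)$,
\begin{align}
\gap(f)&\le(P-P_n)r_{f,k}+T(u)+(L^*-P_n\bar\ell_k)\nonumber\\
&\le2\sqrt{V(f)\,u}+(2+8+1)\,T(u)+\max_{j\in[n]}\,(L^*-P_n\bar\ell_j).\label{eq:pointwise}
\end{align}

It remains to bound the maximum. The $\sigma$-fields $\mathcal G_j=\sigma\big(\max(U_i,j/n):i\in[n]\big)$ decrease with $j$. Since $m_j$ is the mean of $\ell^*$ given $U\le j/n$,
\[
X_j:=L^*-P_n\bar\ell_j=\E[\,L^*-P_n\ell^*\mid\mathcal G_j].
\]
So $X_n,\dots,X_1$ is a martingale. For $\lambda>0$, Doob's maximal inequality and conditional Jensen give
\[
\Pr\Big(\max_jX_j>x\Big)\le e^{-n\lambda x}\,\E e^{n\lambda(L^*-P_n\ell^*)}
=\Big(e^{-\lambda x}Pe^{\lambda(L^*-\ell^*)}\Big)^n .
\]
For each $x>\Delta_\delta$, some $\lambda$ makes this at most $\delta/2$. Hence $\max_jX_j\le\Delta_\delta$ with probability at least $1-\delta/2$.

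On the intersection of the two events, average \eqref{eq:pointwise} over $f\sim\rho$. Since $\E_\rho\kappa/n\le\eps$, Cauchy--Schwarz and the concavity and monotonicity of $T$ give \eqref{eq:main}. Finally, $R(\rho;\cD)=L(\rho;Z)-L^*+\gap(\rho)$, so \eqref{eq:mainB} follows from \eqref{eq:main} and Proposition~\ref{prop:bern}.
\end{proof}

For losses in $[0,1]$ one can use \eqref{eq:onesided} directly with $m=1$. Combined with Proposition~\ref{prop:bern} and Hoeffding's inequality for $\ell^*$, it gives, with probability $1-\delta$ and $\eps$ as in Theorem~\ref{th:main},
\begin{equation}\label{eq:bounded}
\gap(\rho)\le\Gamma_\eps\big(R(\rho;Z)+8\eps\big)+8\eps+\sqrt{\log(2/\delta)/(2n)} .
\end{equation}
By \eqref{eq:young}, the first two terms are at most $\frac\beta2R(\rho;Z)_++2\Gamma_\eps(0)+12\eps$. They bound $R(\rho;\cD)-R(\rho;Z)$, and hence also $-R(\rho;Z)$. So \eqref{eq:old} is recovered up to universal constants, for either sign of $R(\rho;Z)$.

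\subsection{Applications}

\subsubsection{VC Classes with Unbounded Costs}
Let $\cF$ be a class of binary classifiers of VC dimension $d$, taken countable to avoid measurability questions. Following \cite{SZ,GSZ}, let ERM break ties by a fixed well-ordering. Its output is then the least hypothesis with its prediction pattern on the $2n$ inputs of the supersample. The uniform prior on all such least hypotheses is almost exchangeable. By the Sauer--Shelah lemma, it gives $K(A|Z)\le d\log(2n+1)$.

\begin{example}[Cost-sensitive classification]
Let $z=(x,y,c)$ with a cost $c\ge0$, and let $\ell(f;z)=c\,\ind[f(x)\ne y]$. Suppose that $\E[c^2\mid x]\le v$ and $\E[c\,(2\cdot\ind[f^*(x)=y]-1)\mid x]\ge h>0$. Then $V(f)\le v\Pr(f\ne f^*)$ and $R(f;\cD)\ge h\Pr(f\ne f^*)$, so the $(v/h,1)$-Bernstein condition holds. With $\eps=d\log(2n+1)/n$, Corollary~\ref{cor:exp} gives for ERM
\[
\E R(A|Z;\cD)\le\E\,\gap(A|Z)\le\frac{6v}h\,\eps+\frac32\,T(8\eps).
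\]
For sub-Gaussian costs this is $O(\eps\sqrt{\log(1/\eps)})$.
\end{example}

\subsubsection{Empirical Bounds}
Now let $\ell$ take values in $[0,1]$ and let $n$ be even. Split $[n]$ into halves $I_1,I_2$, and fix any \emph{reference algorithm} $H$. For $a\in\{1,2\}$, let $h_a$ be its output on the examples outside $I_a$, and put $g_a=\E_{f\sim h_a}\ell(f;\cdot)$. Define
\[
\hat V(\rho)=\frac1n\sum_{a=1}^2\sum_{i\in I_a}\E_{f\sim\rho}\big(\ell(f;Z_i)-g_a(Z_i)\big)^2 .
\]
Let $\hat K(\rho)\ge K(\rho)$ be an observable bound, such as $\sup_{z'}\KL(\rho\,\|\,\pi|\langle Z,z'\rangle)$ or the VC bound above.

\begin{theorem}\label{th:emp}
Put $\hat\eps=\eps_{n/2}\big(\hat K(\rho)+\log(6/\delta)\big)$ and
\[
\hat G(\rho)=2\sqrt{\hat V(\rho)\,\hat\eps}+12\hat\eps+\sqrt{\log(6/\delta)/n}.
\]
\begin{enumerate}
\item[(a)] For every $\cD$, with probability at least $1-\delta$, we have $\gap(\rho)\le\hat G(\rho)$ for all $\rho$.
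\item[(b)] Let $R_H=\max_aR(h_a;\cD)$. If the $(B,\beta)$-Bernstein condition holds, then with probability at least $1-\delta$, for all $\rho$,
\[
\hat G(\rho)\le\Gamma_{\hat\eps}\big(R(\rho;Z)+8\hat\eps\big)+\Gamma_{\hat\eps}(R_H)+18\hat\eps+\sqrt{\log(6/\delta)/n}.
\]
\end{enumerate}
\end{theorem}

For a VC class, let $H$ be the ERM above. By \eqref{eq:onesided} and Proposition~\ref{prop:bern} at sample size $n/2$, with probability $1-\delta$,
\[
R_H=O\big((B\eps')^{1/(2-\beta)}+\eps'\big),\qquad \eps'=\frac{d\log n+\log(2/\delta)}n .
\]
By \eqref{eq:young}, $\hat G(\rho)$ then matches \eqref{eq:bounded} up to constants, with complexity $\hat K(\rho)+d\log n$. This holds for every posterior and needs no knowledge of $B$, $\beta$ or $f^*$.

For a general class one may take $H=A$. However, an algorithm can succeed on $n$ examples when nothing useful can be learned from $n/2$. The next theorem shows that this obstructs every empirical bound.

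\begin{theorem}\label{th:imposs}
There is a universal $c>0$ such that the following holds whenever $2\log(5n)\le K_0\le n/9$. There are a finite class with $\{0,1\}$-valued loss, a deterministic algorithm $A$ and an almost exchangeable prior such that
\[
\KL\big(A|z\,\|\,\pi|\langle z,z'\rangle\big)\le K_0\qquad\text{for all }z,z',
\]
and which have this property. Let $K_0^{-1/2}\le a\le1$ and $\delta\le c\,a\,e^{-3a\sqrt{K_0}}$. Let $\hat G:\cZ^n\to\mathbb R$ satisfy $\Pr\big(\gap(A|Z)>\hat G(Z)\big)\le\delta$ for every $\cD$. Then for some $\cD$ satisfying the $(4,1)$-Bernstein condition,
\[
\Pr\Big(R(A|Z;Z)\le0\ \text{ and }\ \hat G(Z)>\tfrac14\sqrt{K_0/n}\Big)\ge c\,a .
\]
\end{theorem}

For example, take $K_0=\sqrt n$, $a=n^{-1/4}$ and $\delta=1/n$, with $n$ large. On an event of probability $\Omega(n^{-1/4})\gg\delta$, the empirical bound is $\Omega(n^{-1/4})$, while \eqref{eq:old} is $O(n^{-1/2}\log n)$. Alternatively, take $K_0=n^{2/3}$, $a=1$ and $\delta=ce^{-3n^{1/3}}$. With constant probability, the empirical bound is $\Omega(n^{-1/6})$, while \eqref{eq:bounded} is $O(n^{-1/3})$.

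\section{Conclusion and Future Work}
Conditional fast-rate bounds extend to all nonnegative losses, at a cost determined up to a constant by the tail of the optimal predictor's loss. For bounded losses they can be made empirical when a good reference learner exists, but not in general.

We have not optimized the constant in front of $T$. Also, Theorem~\ref{th:imposs} requires $\delta=O(K_0^{-1/2})$. It leaves open whether a fully adaptive empirical bound exists at a fixed confidence level.

\appendix
\section{Glossary}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$P$, $P_n$ & Mean under $\cD$, mean over the training sample\\
$\ell^*$, $L^*$ & Loss of $f^*$ and its mean\\
$R(\rho;\cD)$, $R(\rho;Z)$ & True and empirical excess risk\\
$V(\rho)$ & Second moment of the excess loss under $\cD$\\
$K(\rho)$ & $\KL$ divergence to the prior, averaged over the ghost sample\\
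$T(u)$ & Integral of the upper quantile function of $\ell^*$ over $(0,u)$\\
$\Delta_\delta$ & Chernoff bound on $L^*-P_n\ell^*$ at level $\delta/2$\\
$\Gamma_\eps(y)$ & Fast-rate function \eqref{eq:Gamma}\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bern} (Bernstein condition)}
The cases $\beta=0$ and $\eps=0$ are immediate. Otherwise put $x=2\sqrt{V\eps}$, $a=4B\eps$ and $x_0=a^{1/(2-\beta)}$. Then
\[
x^2\le a(y_++x)^\beta\le ay_+^\beta+ax^\beta .
\]
If $x\le x_0$, we are done. If $x>x_0$, then $ax^\beta=x_0^{2-\beta}x^\beta\le x_0x$, so $(x-x_0)^2\le x(x-x_0)\le ay_+^\beta$. This proves the first claim.

For \eqref{eq:young}, use subadditivity of $y\mapsto y_+^{\beta/2}$ and the weighted AM--GM inequality $\sqrt a\,(y')^{\beta/2}=x_0^{1-\beta/2}(y')^{\beta/2}\le x_0+\beta y'/2$. \qed

\subsection{Proof of the main technical Lemma~\ref{lem:main}}
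(a) Put $d=w_0-w_1$ and $s=(w_0+w_1)/2\in[0,1]$. The variable $w_{\bar S}(w_S-w_{\bar S})$ takes the values $\pm sd-d^2/2$ with equal probability. Its exponential has mean
\[
e^{-d^2/2}\cosh(sd)\le e^{(s^2-1)d^2/2}\le1 .
\]

(b) Put $\mu=Pr$, $\theta=1-2\lambda m\ge0$ and $a=\lambda(\mu-m)_+$. Then $w=y_+$, where
\[
y=\theta+\lambda\big(\min(\mu,m)-r\big)=\theta-a+\lambda(\mu-r).
\]
Since $r\ge-m$, we have $y\le\theta+2\lambda m=1$. So $w\in[0,1]$. Also $w\ge y$ and $Pw\ge Py=\theta-a$. Therefore
\[
(Pw)\,w(z)\ge(\theta-a)w(z)\ge\theta y(z)-a,\qquad
Pw^2\le Py^2=(\theta-a)^2+\lambda^2(Pr^2-\mu^2).
\]
Subtracting gives
\[
(Pw)\,w(z)-Pw^2\ge\theta\lambda\big(\mu-r(z)\big)-a(a+2\lambda m)-\lambda^2(Pr^2-\mu^2).
\]
Finally, $a(a+2\lambda m)=\lambda^2(\mu-m)_+(\mu+m)\le\lambda^2\mu^2$. \qed

\subsection{Proof of Corollary~\ref{cor:exp} (in-expectation bound)}
Fix $\tau\ge0$ and let $r_f=\max\{r(f;\cdot),-\tau\}$. Then $Pr_f^2\le V(f)$. Put $g=\E\,\E_{f\sim A|Z}(P-P_n)r_f$. Apply Proposition~\ref{prop:pb} to the functions of Lemma~\ref{lem:main}(b), taking $w_f=0$ when $V(f)=\infty$. Since $\E\log Y\le0$,
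\[
\lambda(1-2\lambda\tau)g-\lambda^2\bar V\le\eps\qquad\text{whenever $\lambda>0$ and $2\lambda\tau\le1$.}
\]
If $g>0$, then $\bar V+2\tau g>0$, and the choice $\lambda=g/(2(\bar V+2\tau g))$ gives $g^2\le4\eps(\bar V+2\tau g)$. So in all cases $g\le2\sqrt{\bar V\eps}+8\tau\eps$.

Since $r(f;\cdot)\ge-\ell^*$, we have $r(f;\cdot)\le r_f\le r(f;\cdot)+(\ell^*-\tau)_+$. Also $\E(P-P_n)\ell^*=0$. Hence
\[
\E\,\gap(A|Z)\le2\sqrt{\bar V\eps}+8\tau\eps+P(\ell^*-\tau)_+ .
\]
Taking the infimum over $\tau$ and using \eqref{eq:cvar} gives \eqref{eq:exp}. For the Bernstein form, apply Proposition~\ref{prop:bern} with $V=\bar V$ and $R=\E R(A|Z;\cD)=\E R(A|Z;Z)+\E\,\gap(A|Z)$. \qed

\subsection{Proof of Theorem~\ref{th:lower} (lower bounds)}
(a) Let $\cD$ be uniform on $[N]\times\{\pm1\}$ and let $\cF=\{f^*\}\cup\{\pm1\}^{[N]}$. Set $\ell^*\equiv\sigma$, and set $\ell(f;(x,y))=\sigma+\mu-\sigma f(x)y$ for $f\ne f^*$. The stated moments are immediate.

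Put $t=2\sqrt{\eps(1-4\eps)}\le1/2$. Let $p_N$ be the probability that the $n$ training inputs are distinct, and put $t_N=t/p_N$, which is below $1$ for large $N$. The algorithm draws the coordinates of $f$ independently. If the training inputs are distinct, it sets $f(x_i)=y_i$ with probability $(1+t_N)/2$ and draws all other coordinates uniformly. Otherwise it draws all coordinates uniformly. The expected gap is $\sigma t_Np_N=\sigma t$.

Condition on a supersample with $2n$ distinct inputs. The information is then a sum over rows. In row $i$, consider the two signs $f(x)y$. With probability $1/2$, independently of $S_i$, they agree, and their common value is then independent of $S_i$. Otherwise the position of the positive sign equals $S_i$ with probability $(1+t_N)/2$. So the row contributes $\phi(t_N)/2$, where
\[
\phi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\frac{t^2(1+t^2)}2 .
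\]
The remaining supersamples have vanishing probability as $N\to\infty$, and each carries information at most $n\log2$. Thus
\[
\CMI_\cD(A)/n\to\phi(t)/2\le\eps(1-4\eps)(1+4\eps)<\eps ,
\]
and any sufficiently large $N$ works.

(b) Let $q$ be the upper quantile function of the given law, and let $\cD$ be uniform on $(0,1)$. For finite $E\subset(0,1)$ put $\ell(f_E;z)=q(z)\ind[z\notin E]$, and let $f^*=f_\emptyset$. All losses agree almost surely, so $V\equiv0$.

Put $u=\eps/(2\log2)$, and output $f_E$ with $E=\{Z_i:Z_i\le u\}$. Clearly $R(A|Z;Z)\le0$. Given the supersample, the output depends only on the bits of those rows that have an entry at most $u$. Hence $\CMI_\cD(A)\le2nu\log2=n\eps$. The expected gap is $T(u)$. By concavity, $T(u)\ge T(8\eps)/(16\log2)\ge T(8\eps)/12$. \qed

\subsection{Proof of Theorem~\ref{th:emp} (empirical bound)}
Fix $a$ and condition on the training examples outside $I_a$. Then $d_f=\ell(f;\cdot)-g_a$ is a fixed family with values in $[-1,1]$. The prior is almost exchangeable in the rows of $I_a$, and the ghost examples outside $I_a$ form an independent auxiliary variable. So \eqref{eq:onesided} applies at sample size $n/2$ with the same complexity $K(\rho)$, and hence with $\hat\eps$.

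Write $P_a$ for the empirical mean over $I_a$, and put $v_a=\E_\rho Pd_f^2$ and $\hat v_a=\E_\rho P_ad_f^2$. Then $\hat V(\rho)=(\hat v_1+\hat v_2)/2$. Each concentration inequality below is used with failure probability $\delta/6$.

(a) Apply \eqref{eq:onesided} to $d_f\ge-1$ and to $d_f^2\ge0$, using $d_f^4\le d_f^2$:
\[
\E_\rho(P-P_a)d_f\le2\sqrt{v_a\hat\eps}+8\hat\eps,\qquad v_a-\hat v_a\le2\sqrt{v_a\hat\eps}.
\]
The second inequality implies $\sqrt{v_a}\le\sqrt{\hat v_a}+2\sqrt{\hat\eps}$. Hoeffding's inequality gives $(P-P_a)g_a\le\sqrt{\log(6/\delta)/n}$. Therefore
\[
\E_\rho(P-P_a)\ell(f;\cdot)\le2\sqrt{\hat v_a\hat\eps}+12\hat\eps+\sqrt{\log(6/\delta)/n}.
\]
Take a union bound over the six events, average over $a$, and use concavity of the square root.

(b) Applying \eqref{eq:onesided} to $-d_f^2\ge-1$ gives $\hat v_a\le v_a+2\sqrt{v_a\hat\eps}+8\hat\eps$, so $\sqrt{\hat v_a}\le\sqrt{v_a}+3\sqrt{\hat\eps}$. The inequalities of Minkowski and Jensen give $\sqrt{v_a}\le\sqrt{V(\rho)}+\sqrt{V(h_a)}$. Since $V(h_a)\le BR_H^\beta$,
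\[
2\sqrt{\hat V(\rho)\hat\eps}\le2\sqrt{V(\rho)\hat\eps}+\Gamma_{\hat\eps}(R_H)+6\hat\eps .
\]
On the full sample, \eqref{eq:onesided} gives $R(\rho;\cD)\le R(\rho;Z)+8\hat\eps+2\sqrt{V(\rho)\hat\eps}$. By Proposition~\ref{prop:bern}, $2\sqrt{V(\rho)\hat\eps}\le\Gamma_{\hat\eps}(R(\rho;Z)+8\hat\eps)$. A union bound over these three events completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:imposs} (no adaptive empirical bound)}
We construct hypotheses that can be identified from a sample only if they fit more than $t$ of its examples. A learner that identifies exactly one hypothesis cannot tell whether it is truly good or only the luckiest of many hidden competitors.

\paragraph{Parameters}
The assumption on $K_0$ forces $n>100$. Put
\[
t=\Big\lceil\frac n2+\frac{\sqrt{K_0n}}4\Big\rceil,\qquad p=\frac tn=\frac12+\gamma,\qquad
\Lambda=(2p)^t\big(2(1-p)\big)^{n-t},\qquad M=\lceil\Lambda/2\rceil .
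\]
Then $\frac14\sqrt{K_0/n}\le\gamma\le\frac12\sqrt{K_0/n}\le\frac16$. Writing $\mathrm{kl}$ for the binary divergence,
\[
0\le\log\Lambda=n\,\mathrm{kl}(p\|\tfrac12)\le4n\gamma^2\le K_0/4+2\sqrt{K_0/n}+4/n\le K_0/2 .
\]
Hence $M\le e^{K_0/2}$. Chernoff's bound gives
\begin{equation}\label{eq:others}
(M-1)\Pr\big(\mathrm{Bin}(n,\tfrac12)>t\big)\le(M-1)/\Lambda\le\tfrac12 .
\end{equation}

\paragraph{A code}
Let $N=n^2$. For a sufficiently large perfect square $Q$ and $J=Q^{t+1/2}$, there are functions $c_1,\dots,c_J:[N]\to[Q]$ with two properties.
\begin{enumerate}
\item[(i)] For every set of at most $2n$ points in $[N]\times[Q]$, there are at most $4n$ indices $j$ for which the graph of $c_j$ contains more than $t$ of the points.
\item[(ii)] For every set of $l\le t$ points with distinct first coordinates, the graph of $c_j$ contains the set for at least a fraction $2^{-1/M}Q^{-l}$ of the indices $j$.
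\end{enumerate}
To see this, choose the functions independently and uniformly, and let $Q\to\infty$ with $n,t,M$ fixed. By a union bound, (i) fails with probability at most
\[
(NQ+1)^{2n}\big(J\,4^nQ^{-t-1}\big)^{4n+1}=O(Q^{-1/2}).
\]
Each count in (ii) is binomial with mean $JQ^{-l}\ge\sqrt Q$, so it is too small with probability $e^{-\Omega(\sqrt Q)}$. The number of such counts is polynomial in $Q$. Both properties therefore hold with probability tending to one.

\paragraph{The algorithm and the prior}
An example is $(x,y_1,\dots,y_M)$ with $x\in[N]$ and $y_s\in[Q]\cup\{\bot\}$. The hypothesis $(s,j)\in[M]\times[J]$ has loss $\ind[y_s\ne c_j(x)]$. A collection of examples \emph{supports} a hypothesis if the hypothesis has zero loss on more than $t$ of them with distinct $x$.

The algorithm outputs a supported hypothesis of least training loss, or $(1,1)$ if there is none. The prior is uniform on $(1,1)$ together with all hypotheses supported by the supersample. It is almost exchangeable, and its support contains the output. By (i), the $\KL$ divergence is at most $\log(4nM+1)\le\log(5n)+K_0/2\le K_0$.

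\paragraph{Two families of distributions}
In both families $x$ is uniform, and $y_1,\dots,y_M$ are independent given $x$.

A \emph{null} distribution has parameters $j_1,\dots,j_M$. Each $y_s$ equals $c_{j_s}(x)$ with probability $1/2$, and equals $\bot$ otherwise. Every hypothesis then has true loss at least $1/2$. Let $\mathbb P_0$ be the law of the sample when the parameters are independent and uniform.

In the \emph{planted} distribution $\cD_{s,j}$, the coordinate $y_s$ equals $c_j(x)$ with probability $p$, and equals $\bot$ otherwise. Every other coordinate is uniform on $[Q]$ with probability $1/2$, and equals $\bot$ otherwise. Take $f^*=(s,j)$. A hypothesis $(s,j')$ has excess loss in $\{0,1\}$ almost surely, so $V=R$. A hypothesis $(s',j')$ with $s'\ne s$ has $R=p-1/(2Q)\ge1/4$ and $V\le1$. Thus the $(4,1)$-Bernstein condition holds. Let $\mathbb P_s$ be the law of the sample when $j$ is uniform.

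\paragraph{Comparing the families}
Let $N_s$ count the examples with $y_s\ne\bot$, and put $w=\lfloor a\sqrt n\rfloor\ge a\sqrt n/2$. Let $E_s$ be the set of samples $z$ with $\mathbb P_s(z)>0$ whose inputs are distinct and for which
\[
t<N_s\le t+w,\qquad N_{s'}\le t\ \text{ for all }s'\ne s .
\]
The sets $E_s$ are disjoint. For $1\le l\le\sqrt n$ we have $n\,\mathrm{kl}(p+l/n\,\|\,p)\le l^2/(np(1-p))\le9/2$. The standard lower bound on binomial coefficients therefore gives
\[
\Pr\big(\mathrm{Bin}(n,p)=t+l\big)\ge\frac{e^{-n\,\mathrm{kl}(p+l/n\|p)}}{\sqrt{2n}}\ge\frac{e^{-9/2}}{\sqrt{2n}} .
\]
The inputs are distinct with probability at least $1/2$. The inputs and the $M$ counts are mutually independent. With \eqref{eq:others}, this yields
\begin{equation}\label{eq:Es}
\mathbb P_s(E_s)\ge c_1a,\qquad c_1=\frac{e^{-9/2}}{8\sqrt2}.
\end{equation}

Fix $z\in E_s$. Given the inputs, both $\mathbb P_0$ and $\mathbb P_s$ factor over the $M$ coordinates. For $s'\ne s$, the pattern of $\bot$ symbols has the same probability under both laws. By (ii), the remaining symbols of that coordinate are at least $2^{-1/M}$ times as likely under $\mathbb P_0$ as under $\mathbb P_s$. In coordinate $s$, the symbols have the same conditional law given the pattern. The likelihood ratio of that pattern, planted to null, is
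\[
\Lambda\Big(\frac p{1-p}\Big)^{N_s-t}\le2M\,e^{6\gamma w}\le2M\,e^{3a\sqrt{K_0}},
\]
where we used $\log\frac p{1-p}\le\frac{2\gamma}{1-p}\le6\gamma$. Altogether,
\begin{equation}\label{eq:ratio}
\mathbb P_s(z)\le4M\,e^{3a\sqrt{K_0}}\,\mathbb P_0(z)\qquad\text{for all }z\in E_s .
\end{equation}

\paragraph{Conclusion}
On $E_s$ some hypothesis is supported, so the output has training loss below $1/2-\gamma$. Its gap therefore exceeds $\gamma$ under every null distribution. Let $E'_s=\{z\in E_s:\hat G(z)\le\gamma\}$. Validity of $\hat G$ and disjointness give $\sum_s\mathbb P_0(E_s')\le\delta$.

Take $c=c_1/8$. By \eqref{eq:ratio}, some $s$ satisfies $\mathbb P_s(E_s')\le4\delta e^{3a\sqrt{K_0}}\le c_1a/2$. By \eqref{eq:Es}, $\mathbb P_s(E_s\setminus E_s')\ge c_1a/2\ge ca$. The same lower bound then holds under $\cD_{s,j}^n$ for some $j$. Under that distribution, $f^*=(s,j)$ is almost surely supported on $E_s$, so $R(A|Z;Z)\le0$ there. On $E_s\setminus E_s'$ we also have $\hat G>\gamma\ge\frac14\sqrt{K_0/n}$. \qed

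\end{document}
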